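# Smooth Sketches of Polynomial Threshold Images with Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Can images be represented by short vectors so that the distance between two vectors is proportional to the area on which the two images disagree? We study this question in the model of Dikkala et al., where an image is a union or intersection of boundedly many thresholded polynomials. For images built from ellipses and half-planes the answer is yes. For a single cubic it is no, because cubic images contain large pieces of the hyperbolic plane. Our main result is that no fixed degree is worse than three. If images that differ in area $\epsilon$ must be told apart, the optimal distortion is $\Theta(\sqrt{\log\log(1/\epsilon)})$, and a sketch of size $O(\log(1/\epsilon))$ attains it. For linear sketches the optimal distortion is $\Theta(\epsilon^{-1/2})$.

## 1 Introduction

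Dikkala, Karingula, Meka, Nelson, Panigrahy and Wang [7] study representations of images generated by polynomial threshold functions (PTFs). They seek a short sketch that varies smoothly, preserves similarity, and allows the image to be reconstructed.

These requirements have a common quantitative form. Let $d(A,B)$ be the area on which two images disagree, and ask that the Euclidean distance between their sketches be comparable to $d(A,B)$. The upper bound says that a sliding shape moves its sketch at bounded speed. The lower bound says that a noisy sketch determines the image up to a proportional error.

The obvious representations fail this test. Pixel vectors are at distance $\sqrt{d(A,B)}$, so they move at infinite speed. Coefficient vectors can be far apart for identical images. We ask how well *any* representation can do, and show the following.

**Theorem 1.1** (Informal). *Fix $k$ and $s$. Consider Boolean combinations of $k$ PTFs of degree at most $s$, and require the lower bound for all pairs with $d(A,B)\ge\epsilon$.*

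1. ***All degrees:*** *There is a sketch of size $O(\log(1/\epsilon))$ and distortion $O(\sqrt{\log\log(1/\epsilon)})$ (Theorem 6.1).*
2. ***Optimality:*** *No sketch of any size has smaller order of distortion, even for one cubic or an intersection of two conics (Theorem 3.2).*
3. ***Ellipses and polygons:*** *Boolean combinations of $k$ ellipses and half-planes have sketches of the same size with constant distortion (Theorem 6.2).*
4. ***Linear sketches:*** *For $s\ge2$, the best linear sketch has distortion $\Theta(\epsilon^{-1/2})$ (Theorem 3.3).*

The main idea behind the upper bound is that two such images can differ in only two ways. Either a constant fraction of the difference is visible at one scale, or it is spread along a tail of thickness proportional to $1/x$. One Lipschitz map detects all differences of the first kind. A tail spans $O(\log(1/\epsilon))$ dyadic scales, and one Lipschitz map detects all tails whose number of scales is known up to a constant factor. So $O(\log\log(1/\epsilon))$ maps suffice, and their Lipschitz constants add in squares.

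Our upper bounds are existence results. Their constants come partly from compactness, and we do not claim an efficient algorithm. We determine the order of the optimal distortion for every $(k,s)$ except a single conic, $(k,s)=(1,2)$, where hyperbolas remain undecided.

### 1.1 Related Work

The sketches of [7] come with reconstruction and smoothness guarantees, but without a two-sided comparison to $d$. Donoho and Grimes [8] and Wakin et al. [14] showed that families of images with sharp edges are non-differentiable in $L_2$. The former also found special families that become Euclidean after the metric is renormalized.

The best general bound we know comes from metric embeddings. Chang, Naor and Ren [6], improving on [1], proved that $N$ points of $L_1$ embed in Hilbert space with distortion $O(\sqrt{\log N})$. On an $\epsilon$-net of images this gives $O(\sqrt{\log(1/\epsilon)})$, which we improve exponentially. The closest constant-distortion result we know is that of Bate and García Pulido [3], for bounded sets of points that may be created or destroyed at a boundary. Lemma 4.1(b) is their one-point construction. Lee, Mendel and Naor [11] showed that linear maps can distort general subsets of $L_1$ polynomially.

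We borrow several other ideas. The hyperbolic plane embeds in $L_1$ by the Crofton formula [12], and Lemma 3.1 is a form of this fact. The rate $\sqrt{\log\log}$ originates in Bourgain's theorem on trees [4]. Summing localized maps over scales goes back to Assouad [2]. Growth estimates for algebraic functions like Lemma A.1 were developed by Roytwarf and Yomdin [13].

## 2 Setup and Preliminaries

Let $\mathcal I_{k,s}$ be the class of subsets of $[0,1]^2$ that are Boolean combinations of $k$ sets $\{P\ge0\}$ with $\deg P\le s$. Put $d(A,B)=|A\triangle B|$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $k$ and $s$, and $\epsilon$ is sufficiently small. A number is *dyadic* if it lies in $2^{\mathbb Z}$.

**Definition 2.1** (Distortion). A sketch is a map $S$ from images to a Hilbert space, and its size is the dimension of that space. It has *distortion $K$ at resolution $\epsilon$* if
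$$\|S(A)-S(B)\|_2\le K\,d(A,B)\ \text{ always},\qquad \|S(A)-S(B)\|_2\ge d(A,B)\ \text{ when } d(A,B)\ge\epsilon .$$

**Definition 2.2** (Linear Sketches). A sketch is *linear* if $S(A)=\int_A\varphi$ for an integrable $\varphi:[0,1]^2\to\mathbb R^m$. Examples are moments, averages over locality sensitive hash buckets, and linear functions of these.

**Lemma 2.3** (Going to a Small Sketch). *A sketch of a subclass of $\mathcal I_{k,s}$ with distortion $K\le1/\epsilon$ yields one with distortion $4K$ and size $O(\log(1/\epsilon))$.*

*Proof.* The class has finite VC dimension, so it has an $\epsilon/(12K)$-net of size $\epsilon^{-O(1)}$ [9]. The Johnson–Lindenstrauss lemma [10] maps the sketches of the net into dimension $O(\log(1/\epsilon))$, multiplying distances by factors in $[1,2]$. Kirszbraun's theorem extends this to a 2-Lipschitz map $\pi$ on the whole Hilbert space. If $d(A,B)\ge\epsilon$, passing to nearby net points gives $\|\pi S(A)-\pi S(B)\|_2\ge d(A,B)-\epsilon/2$. Use $2\pi S$. ∎

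## 3 Warm-up: What Sketches Cannot Do

For $z=a+ib$ with $b>0$, let $p_z(x)=(x-a)/((x-a)^2+b^2)$. Let $d_{\mathbb H}$ be the hyperbolic metric on the upper half-plane.

**Lemma 3.1.** $\int_{\mathbb R}|p_z-p_{z'}|=2d_{\mathbb H}(z,z')$.

*Proof.* The integral is the total variation of $\log(|x-z|/|x-z'|)$ on $\mathbb R\cup\{\infty\}$. Applying a real Möbius map to $x,z,z'$ changes this function by an additive constant, so we may take $z=ib$ and $z'=ib'$. The variation is then $2|\log(b/b')|$. ∎

**Theorem 3.2.** *If $s\ge3$, or if $s=2$ and $k\ge2$, every sketch of $\mathcal I_{k,s}$ has distortion $\Omega(\sqrt{\log\log(1/\epsilon)})$.*

*Proof.* For $a\in[\frac14,\frac34]$ and $\lambda\le b\le\frac14$, take the cubic image
$$A_z=\{(y-\tfrac12)((x-a)^2+b^2)\le\lambda(x-a)\}.$$
Its upper boundary $y=\frac12+\lambda p_z(x)$ stays in the square. Since $|p_z-p_{z'}|\le|z-z'|/(|x-z||x-z'|)$, the part of the integral in Lemma 3.1 outside $[0,1]$ is $O(1)$. Hence
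$$d(A_z,A_{z'})=\lambda\,(2d_{\mathbb H}(z,z')+O(1)).\tag{1}$$

For two conics use $\{y(x-a+b)\le\lambda\}\cap\{y(a-x+b)\le\lambda\}$, the region under $\lambda/(|x-a|+b)$. The function $1/(|x-a|+b)$ is within $O(1)$ of $|p_z|$ in $L_1$. Replacing $p_z,p_{z'}$ by their absolute values changes their distance by $2\left|\int_a^{a'}\min(|p_z|,|p_{z'}|)\right|\le4$. So (1) holds again.

Let $M\ge4$ and $\lambda=M^{-h}/4$. To a binary word $u$ of length $n\le h$ assign
$$z_u=\tfrac14\Big(1+\sum_{j\le n}u_jM^{1-j}+iM^{-n}\Big).$$
If distinct words $u,v$ have lengths $n,n'$ and longest common prefix of length $p$, then $|z_u-\bar z_v|\asymp M^{-p}$. Therefore
$$d_{\mathbb H}(z_u,z_v)=\log\frac{|z_u-\bar z_v|^2}{\operatorname{Im}z_u\operatorname{Im}z_v}+O(1)=(n+n'-2p)\log M+O(1),$$
with absolute error terms. For a large constant $M$, our images thus form a constant-distortion copy of the complete binary tree of depth $h$, with all distances at least $\lambda$. We can keep $\lambda\ge\epsilon$ with $h\asymp\log(1/\epsilon)$. Bourgain [4] proved that this tree has Euclidean distortion $\Omega(\sqrt{\log h})$. ∎

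**Theorem 3.3.** *For $s\ge2$, the optimal distortion of a linear sketch of $\mathcal I_{k,s}$ is $\Theta(\epsilon^{-1/2})$.*

*Proof.* Suppose $\varphi$ gives distortion $K$. Comparing small discs with the empty image shows that $\|\varphi\|_2\le K$ almost everywhere.

Take an ellipse centered at the origin with horizontal semi-axis $1/8$ and vertical semi-axis $2\epsilon$. Let $h$ be its indicator minus that of its vertical translate by $4\epsilon$. Integrating along horizontal chords gives
$$|\hat h(\xi)|\lesssim\epsilon\min(1,\epsilon|\xi|)/(1+|\xi_1|).$$
So the average of $|\hat h|^2$ on any circle $|\xi|=R$ is $O(\epsilon^2\min(1,\epsilon R)^2/R)=O(\epsilon^3)$. Rotate the two ellipses randomly and translate them by a random point of $[\frac14,\frac34]^2$. By Plancherel's theorem, the mean squared distance between their sketches is $O(K^2\epsilon^3)$. Their distance is $\pi\epsilon/2$, so $K\gtrsim\epsilon^{-1/2}$.

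Conversely, for each dyadic $r\in[\epsilon/2,1]$, record $r^{-1/2}|A\cap C|$ for all cells $C$ of a grid of side $cr$. This map is $O(\epsilon^{-1/2})$-Lipschitz. Suppose $r\le d(A,B)<2r$. The cells meeting the boundaries of $A$ and $B$ have total area $O(cr)$. For a small constant $c$, it follows that $\Omega(1/r)$ cells lie wholly in $A\setminus B$ or in $B\setminus A$. These coordinates separate the sketches by $\Omega(r)$. ∎

## 4 Representing Images using Strips

### 4.1 Features

A *feature* on a pseudometric space is an $O(1)$-Lipschitz map whose values are vectors with $O(1)$ nonzero coordinates. We write $\|\cdot\|$ for the sup norm, which on such vectors is comparable to $\|\cdot\|_2$. Let $Y=\mathbb R\times[0,\infty)$, with the pseudometric
$$\sigma((f,w),(f',w'))=\min(w+w',\,|f-f'|+|w-w'|).$$
One may picture $(f,w)$ as an interval with position $f$ and width $w$.

**Lemma 4.1.**

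*(a) A feature defined on a subset extends to a feature on the whole space.*

*(b) There is a feature $\tau$ on $Y$ with $\tau(f,0)=0$ and $\|\tau(y)-\tau(y')\|\asymp\sigma(y,y')$.*

*(c) To a sparse vector $v$ and a number $\rho\ge0$ one can assign a sparse vector $\operatorname{cut}(v,\rho)$, zero when $\rho=0$, such that*
$$\min(\|v-v'\|,\max(\rho,\rho'))\lesssim\|\operatorname{cut}(v,\rho)-\operatorname{cut}(v',\rho')\|\lesssim\min(\|v-v'\|+|\rho-\rho'|,\,\rho+\rho').$$

*Proof.* (a) Say the values are $m$-sparse. Extend each coordinate with the same Lipschitz constant. Then shrink every coordinate toward zero by the sup-norm distance of the vector from the $m$-sparse vectors. This last operation is 2-Lipschitz, fixes $m$-sparse vectors, and leaves at most $m$ nonzero coordinates.

(b) For each box $B=[nh,(n+1)h]\times[h,2h]$, with $h$ dyadic and $n\in\mathbb Z$, take a $4/h$-Lipschitz function $\phi_B$ equal to 1 within $h/4$ of $B$ and to 0 beyond $h/2$. Set $\tau(f,w)=(\phi_B(f,w)\cdot(h,f-nh,w))_B$. This is sparse, Lipschitz in the plane, and of norm $O(w)$, which gives the upper bound.

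For the lower bound let $w\ge w'$ and $y=(f,w)\in B$. If $y'$ is within $h/4$ of $y$, block $B$ suffices. Otherwise $\sigma\le4h$, and block $B$ changes by at least $h/100$. The change is in its first entry if $\phi_B(y')\le0.99$, and in another entry if not.

(c) Put $\operatorname{cut}(v,\rho)=\big(\rho,(\tau(v_i,\min(|v_i|,\rho)))_i\big)$. The upper bound follows from (b). If $\rho$ and $\rho'$ differ by more than a factor of two, the first entry gives the lower bound. Otherwise apply (b) to a coordinate maximizing $|v_i-v_i'|$. ∎

For a feature $F$ and a set $\mathcal S$, define
$$[F;\mathcal S]=\operatorname{cut}\big(F,\min(1,\operatorname{dist}(\cdot,\mathcal S))\big),\qquad \operatorname{dist}(\cdot,\emptyset)=\infty.$$
This feature vanishes on $\mathcal S$. It retains the separation given by $F$ unless both points are close to $\mathcal S$.

### 4.2 Strips

**Lemma 4.2.** *Let $U_p$ be the class of unions of at most $p=O(1)$ intervals in $[0,1]$. There are $O(1)$ maps $\Theta_j:U_p\to\mathbb R\times[0,\frac12]$, semialgebraic in the endpoints, with $\max_j\sigma(\Theta_jV,\Theta_jV')\asymp|V\triangle V'|$.*

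*Proof.* Let $e_i(V)=\operatorname{dist}(V,U_i)$, and let $y_n$ denote the $n$th endpoint. Consecutive endpoints of $W\in U_i$ are at least $e_{i-1}(W)$ apart. If $W'\in U_i$ and $|W\triangle W'|<e_{i-1}(W)/2$, each endpoint of $W$ has an endpoint of $W'$ within $|W\triangle W'|$. Hence
$$|y_n(W)-y_n(W')|\le|W\triangle W'|.\tag{2}$$
Our maps are $(0,e_i/2)$ for $0\le i\le p$, and $(f_{i,n},w_i)$ for $1\le i\le p$ and $n\le2i$, where
$$w_i=\tfrac12(e_{i-1}-100e_i)_+,\qquad f_{i,n}(V)=\inf\{y_n(W)+2|V\triangle W|:W\in U_i,\ |V\triangle W|\le e_{i-1}(V)/10\}.$$
We set $f_{i,n}=0$ where $w_i=0$. If $w_i(V)>0$ and $W_0\in U_i$ is nearest to $V$, then (2) shows that $0\le f_{i,n}(V)-y_n(W_0)\le2e_i(V)$. It also shows that the infimum may be restricted to $|V\triangle W|\le3e_i(V)$.

Put $u=|V\triangle V'|$. The widths differ by $O(u)$. If one width vanishes, or $u\ge\min(e_{i-1}(V),e_{i-1}(V'))/100$, both widths are $O(u)$. Otherwise every $W$ in the restricted infimum for $V$ is admissible for $V'$, and conversely, so the positions differ by at most $2u$. This proves the upper bound.

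For the lower bound put $u_i=u/1000^{i+1}$. We may assume that every $e_j$ changes by at most $u_p$. Take the least $i$ with $e_i(V)\le u_i$. Then $i\ge1$, since $u\le e_0(V)+e_0(V')$. Both sets have $e_i\le2u_i$ and $e_{i-1}\ge999u_i$, so both widths $w_i$ are $\gtrsim u$. Their nearest points in $U_i$ are at least $u/2$ apart, so some pair of corresponding endpoints differs by at least $u/(4i)$. The corresponding positions differ by at least $u/(4i)-4u_i\gtrsim u$. ∎

**Definition 4.3** (Strips). A *strip* is a pair $\theta=(f,w)$ of semialgebraic functions on $\mathbb R$ of complexity $O(1)$, vanishing outside $[0,1]$, with $0\le w\le\frac12$. For two strips put
$$\delta(x)=\sigma(\theta(x),\theta'(x)),\qquad d_J(\theta,\theta')=\int_J\delta,\qquad d=d_{\mathbb R}\le1 .$$
We write $\Delta f=f-f'$, $\Delta w=w-w'$ and $\Delta F=F(\theta)-F(\theta')$.

Apply Lemma 4.2 to the vertical slices $A_x$ of an image. By Tarski–Seidenberg this gives $O(1)$ strips, and $d(A,B)$ is comparable to the largest distance between corresponding strips. So it is enough to sketch strips.

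**Singular points.** Outside finitely many $x$, each of $f$ and $w$ is a root of a squarefree real polynomial $P(x,y)$ of bounded degree. Fix a conjugation-symmetric set $Z(\theta)\subset\mathbb C$ of $O(1)$ *singular points*. It must contain $0$, $1$, the real points of non-analyticity, and the zeros of the leading coefficients and discriminants of these polynomials in $y$.

Germs of $f$ and $w$ continue along every path avoiding $Z(\theta)$. Two continuations of the same function are either identical or nowhere equal. In particular, since $w=0$ outside $[0,1]$, every continuation of $w$ is zero-free or identically zero.

A strip is *regular* on a set that avoids $Z(\theta)$. We write $D(a,r)$ and $\operatorname{Ann}(a;r_1,r_2)$ for open complex discs and annuli, and define two classes:

- $\operatorname{Reg}(a,r)$ consists of the strips that are regular on $D(a,r)$.
- $G(t,\Lambda)$ consists of the strips with no two singular points at a distance in $[t/\Lambda,\Lambda t]$.

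Suppose $\theta$ is regular on an annulus with real center $a$, and let $u$ be $f$ or $w$. Continued around the annulus, $u$ returns to itself after $Q=O(1)$ turns. To the right and left of $a$ it therefore has expansions
$$u^\pm(a\pm r)=\sum_{\alpha\in\mathbb Z/Q}u^\pm_\alpha r^\alpha .$$
We call $u^+_{-1}$ the *residue*. It is a contour integral, so it does not depend on the center used.

## 5 Sketching Strips

**Definition 5.1** (Peaks). Two strips at distance $d>0$ have a *$c$-peak* if, for some interval $J$, we have $\delta\ge cd/|J|$ on a subset of $J$ of measure at least $c|J|$.

A *level* is a number $T=2^{2^i}$ with $i\in\mathbb N$. Given $T$ and $t$, and a strip regular on $\operatorname{Ann}(a;t/T^2,tT^2)$, define its *strength*
$$\operatorname{str}(\theta,a)=\min\Big(|f^+_{-1}|+|w^+_{-1}|,\ \inf_{t/T\le r\le tT}r\,w(a+r)\Big).$$

**Definition 5.2** (Tails). Two strips have a *tail of level $T$* if, possibly after the reflection $x\mapsto1-x$, there are $t\in T^{\mathbb Z}$ and $a\in\mathbb R$ such that:

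1. both strips lie in $G(t,T^3)$ and are regular on $\operatorname{Ann}(a;t/T^3,tT^3)$;
2. $r\,\delta(a+r)\gtrsim d/\log T$ for $t/T\le r\le tT$;
3. one of the strips has strength $\gtrsim d/\log T$ at $a$.

The implied constants are those supplied by the next lemma.

**Lemma 5.3** (Peak or Tail). *For every $T_0$ there is $c>0$ such that any two strips at distance $d>0$ have a $c$-peak, or a tail of some level $T\ge T_0$ with $\log T\lesssim\log(2/d)$.*

**Lemma 5.4** (Sketching Peaks). *For every $c>0$ there is a Lipschitz map $\Psi_c$ from strips to $\ell_2$ such that $\|\Delta\Psi_c\|_2\ge d$ for every pair with a $c$-peak.*

**Lemma 5.5** (Sketching Tails). *There is a constant $T_0$ with the following property. For every level $T\ge T_0$ there is an $O(1)$-Lipschitz map $H_T$ from strips to $\ell_2$ such that $\|\Delta H_T\|_2\ge d$ for every pair with a tail of level $T$.*

Here is an overview; the proofs are in Appendices B and C. A peak is detected by evaluating the strips at one point and multiplying by the scale. Doing this at all scales would not be Lipschitz. We therefore switch an evaluation off unless two singular points are separated at its scale, or the strip has a significant pole or branch point nearby. A blow-up argument shows that the only differences missed are shifts of a vertical edge, and we record the positions of such edges separately.

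Along a tail, convexity forces a difference at the middle scale to persist over $\Omega(\log T)$ scales. One evaluation can therefore be given weight $\log T$.

## 6 Unions and Intersections of PTFs

**Theorem 6.1.** *$\mathcal I_{k,s}$ has a sketch of size $O(\log(1/\epsilon))$ and distortion $O(\sqrt{\log\log(1/\epsilon)})$ at resolution $\epsilon$.*

*Proof.* Take $T_0$ from Lemma 5.5 and then $c$ from Lemma 5.3. To each strip of the image apply $\Psi_c$ and all $H_T$ with $T\ge T_0$ and $\log T\le C\log(1/\epsilon)$. The concatenation has Lipschitz constant $O(\sqrt{\log\log(1/\epsilon)})$.

If $d(A,B)\ge\epsilon$, two corresponding strips are at distance $\gtrsim d(A,B)$. For a large constant $C$, the three lemmas show that one of our maps separates them by this amount. Rescale and apply Lemma 2.3. ∎

**Theorem 6.2.** *The Boolean combinations of $k$ ellipses and half-planes embed bi-Lipschitzly in $\ell_2$. Hence they have sketches of size $O(\log(1/\epsilon))$ and distortion $O(1)$.*

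*Proof.* Let $d(A,B)>0$ and $h(x)=|A_x\triangle B_x|$. Piecewise, $h$ is an affine function plus a linear combination of functions $\sqrt{q_i}$, where each $q_i$ is a concave quadratic with two real roots. Apply Lemma 5.3 to the strips $(0,h/2)$ and $(0,0)$, including these roots among the singular points.

Suppose there is a tail. Each $q_i$ appearing on it has a root to the right of the annulus, so at most one root in the hole. Thus $\sqrt{q_i}$ either is holomorphic across the hole or changes sign around it. In both cases its residue is zero, contradicting condition 3 of Definition 5.2.

So $h$ has a peak. By the pointwise comparison in Lemma 4.2, two corresponding strips of $A$ and $B$ are at distance $\asymp d(A,B)$ and have a $c'$-peak, for a constant $c'$. It suffices to apply $\Psi_{c'}$ to each strip. ∎

## A Additional Preliminaries

A function $u$ is *algebraic* if $P(x,u(x))=0$ for a nonzero polynomial $P$ of degree at most $q=O(1)$. Linear combinations of $O(1)$ continuations of strip functions are algebraic.

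**Lemma A.1.** *Let $u$ be algebraic and holomorphic on $D(x,r)$.*

*(a) If $E\subset\overline{D(x,r/2)}$ contains $q+1$ points at mutual distance at least $\eta r$, then $\sup_{D(x,3r/4)}|u|\lesssim_\eta\sup_E|u|$.*

*(b) If $u$ has no zeros, $|u|$ varies by a bounded factor on $D(x,r/2)$.*

*Proof.* Rescale to the unit disc. A nonconstant $u=\sum u_nz^n$ takes each value at most $q$ times. For such functions Cartwright [5] proved $|u(z)|\le C_q(1-|z|)^{-2q}\max_{n\le q}|u_n|$. Normalizing this maximum to 1 gives a normal family with no zero limit. By Hurwitz's theorem every limit has at most $q$ zeros, and limits of zero-free functions have none. Both claims follow by compactness. ∎

Part (a) applies to any subset of a segment or arc of measure $\gtrsim r$. Both estimates propagate along paths of length $O(r)$ that stay $\gtrsim r$ away from the singular points. We call this *chaining*.

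On an annulus, let $M(u,r)$ be the maximum of $|u^+|$ over $Q$ turns of the circle of radius $r$. Cauchy's estimate gives $|u^+_\alpha|r^\alpha\le M(u,r)$. By the three circles theorem, $\log M(u,r)$ is convex in $\log r$. All statements below have mirror images for $u^-$.

**Lemma A.2** (Monomials). *If an algebraic $u$ continues without zeros throughout $\operatorname{Ann}(0;r_1,r_2)$, there are $c\neq0$ and a bounded $\alpha\in\mathbb Z/Q$ such that, for $4r_1\le|x|\le r_2/4$,*
$$u(x)=c\,x^\alpha\exp O\big((r_1/|x|)^{1/Q}+(|x|/r_2)^{1/Q}\big).$$

*Proof.* By Lemma A.1(b), $v=xu'/u$ is bounded for $2r_1\le|x|\le r_2/2$. Its coefficients therefore satisfy $|v_\beta|r^\beta\lesssim1$ at both ends of this range. Integrate $v/x$ term by term. The exponent $\alpha=v_0$ lies in $\mathbb Z/Q$ because $u$ returns to itself after $Q$ turns. ∎

For a strip regular on an annulus about $a$, define
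$$\operatorname{jump}(\theta,a)=|w_0^+-w_0^-|+\min(|f_0^+-f_0^-|,|w_0^+|,|w_0^-|).$$
The jump is zero if the strip is also regular on the hole.

**Lemma A.3** (Comparing Two Strips).

*(a) Let both strips be regular on $D(x,r)$. Let $e$ be the average of $\delta$ on a subinterval of $I=[x-r/2,x+r/2]$ of length $\gtrsim r$. Then, with suprema over $D(x,3r/4)$,*
$$\sup|\Delta w|+\min(\sup(|w|+|w'|),\,\sup|\Delta f|)\lesssim e .$$
*In particular $\delta\lesssim e$ on $I$.*

*(b) Let both be regular on $\operatorname{Ann}(a;r/2,2r)$. Let $e$ be the average of $\delta$ on a subinterval of $I_r=[a+3r/4,a+5r/4]$ of length $\gtrsim r$. Then*
$$M(\Delta w,r)+\min(M(w,r)+M(w',r),\,M(\Delta f,r))\lesssim e .$$

*(c) If both are regular on $\operatorname{Ann}(a;r,4r)$, their jumps there differ by $O(d/r)$.*

*Proof.* On half of the subinterval $\delta\le2e$, and there $|\Delta w|\le2e$. On a quarter of it, either $w+w'\le2e$ throughout or $|\Delta f|\le2e$ throughout. Lemma A.1 gives (a), and chaining gives (b).

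For (c), apply (b) and Cauchy's estimate on both sides at radius $2r$. The coefficients $w_0^\pm$ change by $O(d/r)$. On each side, either $f_0^\pm$ changes by $O(d/r)$, or $w_0^\pm=O(d/r)$ for both strips. In the latter case both minima in the definition of the jump are $O(d/r)$. ∎

**Lemma A.4** (Singularities Are Visible from a Distance). *Let $\eta\le1/8$. Suppose $\theta$ is regular on $\operatorname{Ann}(a;\eta t/4,8t)$ and $\theta'\in\operatorname{Reg}(a,\eta t)$. Let $e$ be the average of $\delta$ on an interval $J\subset[a+t/4,a+4t]$ of length at least $\eta t$. Put $\langle u\rangle=\sup_{\alpha\notin\{0,1,2,\dots\}}|u^+_\alpha|(\eta t/2)^\alpha$. Then*
$$\langle w\rangle+\min(w(a+t),\langle f\rangle)\lesssim_\eta e .$$

*Proof.* By pigeonhole, choose $x_1$ in the middle half of $J$ and $y\in(0,\eta t/4)$ at distance $\gtrsim_\eta t$ from the real and imaginary parts, respectively, of all points of $Z(\theta')$. Follow the segments
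$$x_1\to x_1+iy\to a+\eta t/2+iy\to a+\eta t/2,$$
and then go $Q$ times around $|x-a|=\eta t/2$. The last segment and the circle lie in $D(a,0.6\eta t)$, so the whole path stays $\gtrsim_\eta t$ from both singular sets.

Apply Lemma A.3(a) near $x_1$. If the minimum there is its first term, chain $w$ to $a+t$. Chain $\Delta w$, and in the other case also $\Delta f$, along the path. The continuations of $f'$ and $w'$ are holomorphic on $D(a,\eta t)$, so they contribute only nonnegative integer exponents. Cauchy's estimate finishes the proof. ∎

**Evaluation features.** Let $r$ be dyadic and $x\in r\mathbb Z$. By Lemma A.3(a), $\theta\mapsto r\,\tau(\theta(x))$ is a feature on $\operatorname{Reg}(x,r)$ for the pseudometric $d_{[x-r/2,x+r/2]}$. Let $E_{x,r}$ be an extension to all strips for this same pseudometric. Then
$$\|\Delta E_{x,r}\|\gtrsim r\,\delta(x)\quad\text{if }\theta,\theta'\in\operatorname{Reg}(x,r).\tag{3}$$

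## B Full Details on Sketching Peaks

### B.1 The Three Maps

For each integer $\Lambda\ge2$ we define three maps, with Lipschitz constants depending on $\Lambda$. The indices $r,R,j$ are dyadic.

**Scales.** Put
$$N_r=\bigoplus_{x\in r\mathbb Z}[E_{x,r};\operatorname{Reg}(x,\Lambda r)],\qquad F^1=\bigoplus_r[N_r;G(r,\Lambda)].$$
Each strip has $O_\Lambda(1)$ nonzero terms in each sum, so $F^1$ is a feature.

**Poles.** For $x,y\in r\mathbb Z$ with $4r\le|x-y|\le\Lambda r$, put $\Omega=\{x'\in\mathbb R:2r\le|x'-y|\le2\Lambda r\}$. Let $F^2$ be the concatenation, over all $r,x,y$, of
$$\operatorname{cut}\big(E_{x,r},\ \min(1,\operatorname{dist}_{d_\Omega}(\cdot,\operatorname{Reg}(y,r)))\big).$$
Each term changes by $O(d_\Omega)$. It is nonzero at $\theta$ only if some $z\in Z(\theta)$ lies in $D(y,r)$, and then $r\le|x'-z|\le3\Lambda r$ on $\Omega$. So the sets $\Omega$ relevant to a given pair have overlap $O_\Lambda(1)$, and the changes sum to $O_\Lambda(d)$. After subtracting its value at one strip, $F^2$ is a Lipschitz map into $\ell_2$.

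**Edges.** Fix $R$, $j$ and $y\in R\mathbb Z$. Call $(\theta,a,r_0)$ an *edge* if $r_0>0$, $|a-y|\le R$, and for all $r\in[r_0,R]$,
$$\operatorname{dist}(\theta,\operatorname{Reg}(a,r))\ge jr,\qquad\operatorname{dist}(\theta,\operatorname{Reg}(a\pm2r,r))\le jr/2.\tag{4}$$
Any two edges satisfy $j|a-a'|\le4d(\theta,\theta')+2j(r_0+r_0')$. Indeed, this is trivial unless $r=|a-a'|/2$ exceeds $r_0$ and $r_0'$, and then it follows from (4). Define
$$g_{y,R,j}(\theta)=\inf_{\text{edges }(\theta',a',r_0')}\big(j(a'+2r_0')+4d(\theta,\theta')\big),$$
or zero if there are no edges. This function is 4-Lipschitz, and
$$|g_{y,R,j}(\theta)-ja|\le2jr_0\quad\text{for every edge }(\theta,a,r_0).\tag{5}$$

The *jump values* of $\theta$ are its jumps on the maximal annuli of regularity about the points of $\operatorname{Re}Z(\theta)$. There are $O(1)$ of them. Let $\mathcal Q_j$ be the set of strips with no jump value in $[j/\Lambda,\Lambda j]$, and put
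$$F^3=\bigoplus_j\Big[\bigoplus_R\Big[\bigoplus_y[g_{y,R,j};\operatorname{Reg}(y,2R)];\ G(R,\Lambda)\Big];\ \mathcal Q_j\Big].$$
Again each sum has $O_\Lambda(1)$ nonzero terms, so $F^3$ is a feature.

### B.2 Proof of Lemma 5.4

It suffices to find $\Lambda_0$ such that every pair with a $c$-peak is separated by $d/\Lambda_0$ by one of these maps with $\Lambda\le\Lambda_0$. If there is none, there are pairs $(\theta_n,\theta_n')$ with $c$-peaks that every fixed map separates by $o(d)$.

Change units by translating and dilating $x$ and multiplying $f,w$ by a constant, so that the peak interval is $[0,1]$ and $d=1$. The estimates of Appendix A are invariant under this change. Grids and dyadic numbers still refer to the original units. We pass to subsequences freely.

The set $\{\delta\ge c\}$ has $O(1)$ components. So it contains an interval $J'\subset[0,1]$ of fixed positive length, at a fixed positive distance from the real parts of all singular points and from any $O(1)$ other prescribed points. By (3), for every dyadic $r$ below a fixed constant,
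$$\text{some }x\in r\mathbb Z\cap J'\text{ has }\|\Delta E_{x,r}\|\gtrsim cr.\tag{6}$$

**Step 0: each strip has at most one cluster of singular points.** Take $r\asymp_c1$ and $x$ as in (6). If both strips were within $c^2/4$ of $\operatorname{Reg}(x,\Lambda r)$, Lemma A.3(a) would give
$$c^2\le\int_0^1\delta\le c^2/2+O(1/(\Lambda r)),$$
which is false for large $\Lambda$. So $N_r$ separates the pair by a constant. Since $F^1$ does not, both strips are within $o(1)$ of $G(r,\Lambda)$, for every large $\Lambda$.

By diagonalization we may move both strips by $o(1)$ into $G(1,\Lambda_n)$, where $\Lambda_n\to\infty$. The fixed maps are Lipschitz, so they still separate the pair by $o(1)$. The peak and (6) persist with a smaller $c$.

Assume that each singular point converges or tends to infinity. The convergent points of $Z(\theta_n)$ have one common real limit $a$, and those of $Z(\theta_n')$ have one common real limit $b$. If either limit is undefined, choose it so that $a=b$. Keep $J'$ away from $a$ and $b$. In Steps 1–3, $a_n\to a$ and $b_n\to b$ are *arbitrary* real sequences, and we expand the two strips about these centers.

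Call a side of $\theta_n$ *thin* if $w(a_n\pm1)\to0$, and *thick* if this value is bounded below. We may assume each side is one or the other, and likewise for $\theta'_n$ about $b_n$. On a thin side, $w^\pm\to0$ on every fixed circle, by Lemma A.1(b) and chaining.

Let $\hat u^\pm$ be the part of $u^\pm$ with nonnegative integer exponents. It is holomorphic on a disc whose radius tends to infinity.

**Step 1: there are no significant poles or branch points.** *We claim that $w^\pm-\hat w^\pm\to0$, and on thick sides $f^\pm-\hat f^\pm\to0$, uniformly on fixed compact annuli. The same holds for $\theta_n'$.*

Fix a small $\varrho>0$. Take a dyadic $r\in[4\varrho,8\varrho)$, take $x$ as in (6), and let $y\in r\mathbb Z$ be nearest to $a_n$. For large $\Lambda$ these index a term of $F^2$ whose set $\Omega$ contains $\{1\le|x'-a_n|\le2\}$. By (6), the cutoff of that term tends to zero. So $\theta_n$ is within $o(1)$ in $d_\Omega$ of $\operatorname{Reg}(y,r)\subset\operatorname{Reg}(a_n,2\varrho)$.

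For each function $u$ in the claim, Lemma A.4 now gives $\sup|u_\alpha|\varrho^\alpha\to0$, where $\alpha\notin\{0,1,2,\dots\}$. Using this at $\varrho/2$ and $2\varrho$ gives $\sum|u_\alpha|\varrho^\alpha\to0$ over the same exponents, for every small $\varrho$. The negative integer terms remain small on larger circles. The non-integer terms sum to $u$ minus the average of its $Q$ continuations. That function is algebraic, so it remains small by chaining. This proves the claim.

**Step 2: the strips agree outside the two centers.** Say $a\le b$. Apply Lemma A.3(b) on the circle of a large fixed radius $R$ about $a_n$, where $e\lesssim1/R$. Step 1 and the maximum principle give $|\hat w^\pm-\hat w'^\pm|\lesssim1/R+o(1)$ inside this circle. Since $R$ is arbitrary, $\hat w^\pm-\hat w'^\pm\to0$ locally uniformly. Thus corresponding sides are both thin or both thick.

On a thick side, the alternative $M(w,R)\lesssim1/R$ is impossible for large $R$, again by the maximum principle. So $M(\Delta f,R)\lesssim1/R$, and $\hat f^\pm-\hat f'^\pm\to0$ locally uniformly.

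It follows that $\delta\to0$ locally uniformly outside $[a,b]$. Hence $a<b$ and $J'\subset(a,b)$.

**Step 3: both jumps lie between positive constants.** By symmetry consider $\operatorname{jump}(\theta_n,a_n)$. It is bounded above by Lemma A.3(c), since $\theta_n'$ is regular near $a$.

For the lower bound, let $g$ be $\hat w^+$, $\hat w^-$, $\hat w^+-\hat w^-$, or, when both sides are thick, $\hat f^+-\hat f^-$. We first show that, along any subsequence,
$$g(a_n)\to0\quad\Longrightarrow\quad g\to0\text{ locally uniformly}.\tag{7}$$
By Steps 1 and 2, $g$ is within $o(1)$ of the corresponding combination of continuations of $\theta_n'$, on every fixed annulus about $b_n$. That combination is algebraic, and is zero-free or identically zero. If it tends to zero at $a_n$, chaining Lemma A.1(b) shows that it tends to zero on every fixed circle about $b_n$. The maximum principle gives (7).

Suppose the jump tends to zero along a subsequence. Then $\hat w^+-\hat w^-\to0$ by (7), so the two sides are both thin or both thick. In the thick case, (7) keeps $|\hat w^\pm(a_n)|$ bounded below. Hence $f_0^+-f_0^-\to0$, and so $\hat f^+-\hat f^-\to0$.

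On $J'$, the strip $\theta_n$ is given by its right expansion and $\theta_n'$ by its left expansion. In either case Steps 1 and 2 give $\delta\to0$ on $J'$, a contradiction.

**Step 4: both strips give edges.** Let $\gamma>0$ be a lower bound for both jumps. Put $r_0=|a-b|/8$ and $\varrho_\nu=8^\nu r_0/4$, and fix $\eta>0$ sufficiently small compared with $\gamma r_0$. Let $\nu^*$ be the first $\nu\geq0$ for which one of the two strips is at distance at least $\eta$ from $G(\varrho_\nu,1000)$. It exists, because this class is empty when $\varrho_\nu$ is near the original unit length. By Step 0, $\nu^*\to\infty$.

For $\nu<\nu^*$ choose $\theta^\nu\in G(\varrho_\nu,1000)$ within $\eta$ of $\theta_n$, with $\theta^0=\theta_n$. We prove inductively that $\theta^\nu$ is regular on $\operatorname{Ann}(a_n;\varrho_\nu,100\varrho_\nu)$, with jump there at least
$$\gamma-O\Big(\eta\sum_{i<\nu}1/\varrho_i\Big)\ge\gamma/2 .$$
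Given this for $\nu$, Lemma A.3(c) forces $\theta^{\nu+1}$ to have a singular point in $D(a_n,4\varrho_\nu)$. Membership in $G(\varrho_{\nu+1},1000)$ then gives the required regularity. Both $\theta^\nu$ and $\theta^{\nu+1}$ are regular on $\operatorname{Ann}(a_n;8\varrho_\nu,32\varrho_\nu)$, so their jumps differ by $O(\eta/\varrho_\nu)$. This completes the induction.

Take a dyadic $R\in(\varrho_{\nu^*-1}/2,\varrho_{\nu^*-1}]$. For each $r\in[r_0,R]$, one of the annuli above contains $\operatorname{Ann}(a_n;r/4,3r)$. Using the corresponding $\theta^\nu$ and Lemma A.3(c), we get, for a constant $c_1>0$,
$$\operatorname{dist}(\theta_n,\operatorname{Reg}(a_n,r))\ge c_1\gamma r-\eta,\qquad\operatorname{dist}(\theta_n,\operatorname{Reg}(a_n\pm2r,r))\le\eta .$$
Take a dyadic $j\in(c_1\gamma/4,c_1\gamma/2]$, and let $y\in R\mathbb Z$ be nearest to $a_n$. Provided $\eta\le c_1\gamma r_0/8$, the triple $(\theta_n,a_n,r_0)$ is an edge. The same argument applies to $(\theta_n',b_n,r_0)$, since $R\to\infty$.

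By (5), $g_{y,R,j}$ separates the pair by a constant. The two inner cutoffs in $F^3$ preserve this. Indeed, $\operatorname{Reg}(y,2R)\subset\operatorname{Reg}(a_n,R)$ is at distance at least $jR$ from $\theta_n$, and $G(R,\Lambda)\subset G(\varrho_{\nu^*},1000)$ for $\Lambda\ge16000$.

**Step 5: the last cutoff.** Since $F^3$ separates the pair by $o(1)$, we conclude that $\operatorname{dist}(\theta_n,\mathcal Q_j)\to0$ for every large $\Lambda$. By diagonalization there are strips $\theta_n''$ with $d(\theta_n,\theta''_n)\to0$ whose jump values eventually avoid every compact subset of $(0,\infty)$.

By Lemma A.3(c), $\theta_n''$ eventually has a singular point in each fixed disc about $a$. So it has singular points whose real parts $a_n''$ tend to $a$. Steps 1–3 apply to these centers. Thus, along a subsequence, $\operatorname{jump}(\theta_n,a_n'')$ lies between positive constants.

One of the annuli $\operatorname{Ann}(a_n'';4^i,4^{i+1})$, with $0\le i\le|Z(\theta_n'')|$, avoids $Z(\theta_n'')$. By Lemma A.3(c), the jump of $\theta_n''$ there is within $o(1)$ of $\operatorname{jump}(\theta_n,a_n'')$. It is a jump value of $\theta_n''$, which is a contradiction. ∎

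## C Full Details on Sketching Tails

### C.1 Proof of Lemma 5.3

Let $Z^*$ consist of $Z(\theta)\cup Z(\theta')$ and the zeros of all continuations of $\Delta f$ and $\Delta w$ that are not identically zero. These zeros are roots of the lowest nonzero coefficient of a defining polynomial, so $|Z^*|=O(1)$. Put
$$\mu=\sup_x\delta(x)\operatorname{dist}(x,\operatorname{Re}Z^*),\qquad\text{and note that}\qquad\delta=|\Delta w|+\min(|\Delta f|,2w,2w').$$
By Lemma A.1(b), $\delta$ varies by a bounded factor on the interval of length $\operatorname{dist}(x,\operatorname{Re}Z^*)$ centered at $x$. So if $\mu\ge\eta d$, there is a peak with $c\asymp\eta$. Assume $\mu<\eta d$, where $\eta$ is a small constant depending on $T_0$.

Split $[0,1]$ according to the nearest point $a\in\operatorname{Re}Z^*$ and the side of it. Consider a piece $x=a+r$, on which $r\delta\le\mu$. The radii within a factor 4 of some $|z-a|$, $z\in Z^*$, contribute $O(\mu)$ to $d$.

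On each remaining range, Lemma A.2 makes each of $w,w',|\Delta w|,|\Delta f|$ zero or comparable to a monomial. After $O(1)$ further cuts, on every range $\delta\equiv0$ or $\delta\asymp|u|\asymp\beta r^\alpha$, where $u$ is one of $w,w',\Delta w,\Delta f$. If $u=\Delta f$ we may also arrange $w,w'\gtrsim|u|$.

A range with $\alpha\ne-1$ contributes $O(\mu)$, since $|\alpha+1|\ge1/Q$. So some range $[r_1,r_2]$, to the right of $a$ after reflection, has
$$\alpha=-1,\qquad\beta L\gtrsim d,\qquad\beta\lesssim\eta d,\qquad\text{where }L=\log(r_2/r_1).$$
Thus $L\gtrsim1/\eta$. Also $r_2\le1$, and $\delta\le1$ gives $r_1\gtrsim\beta\gtrsim d/L$. Hence $L\lesssim\log(2/d)$.

Delete the $O(1)$ pairwise distances within $Z(\theta)$ and within $Z(\theta')$. What remains of the range contains some $[t/T^3,tT^3]$, with $T$ a level, $t\in T^{\mathbb Z}$ and $\log T\asymp L$. For small $\eta$, $T$ exceeds both $T_0$ and any required constant. Conditions 1 and 2 of Definition 5.2 hold.

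By Lemma A.2, $|u^+_{-1}|\asymp\beta$. If $u=\Delta f$, one of $f,f'$ has residue $\gtrsim\beta$ in absolute value, and both widths are $\gtrsim\beta/r$. Otherwise one of the widths, say $w$, has $|w^+_{-1}|\gtrsim\beta$, and then $r\,w(a+r)\gtrsim rM(w,r)\gtrsim\beta$. This gives condition 3. ∎

### C.2 Proof of Lemma 5.5

We handle tails that need no reflection, and concatenate the resulting map with its mirror image. Fix a large level $T$ and $t\in T^{\mathbb Z}$, and put $G=G(t,T^3)$. All constants below are independent of $T$.

For $x\in(t/8)\mathbb Z$ put $J=[x-t/16,x+t/16]$. For $\theta\in G$, let $\kappa^0_x(\theta)$ be the supremum of $\operatorname{str}(\theta,a)$ over those $a\in[x-2t,x-t/2]$ where it is defined, or zero if there are none. Put
$$\kappa_x(\theta)=\inf_{\theta'\in G}\big(\kappa_x^0(\theta')+d_J(\theta,\theta')\big),\qquad H_{t,T}=\log T\cdot\bigoplus_x\operatorname{cut}(E_{x,t/8},\kappa_x).$$
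The function $\kappa_x$ is 1-Lipschitz for $d_J$ and is at most $\kappa_x^0$. Positive strength requires a singular point within $t/T^2$ of $a$, so $H_{t,T}$ is sparse on $G$. Let
$$U_t(\theta)=\{x'\in\mathbb R:\ t/(2T)\le|x'-z|\le2tT\text{ for some }z\in Z(\theta)\}.$$

**Claim C.1.** *For $\theta,\theta'\in G$, we have $\log T\cdot\min(d_J,\kappa^0_x(\theta))\lesssim d_{U_t(\theta)}$.*

*Proof.* We may assume $\kappa_x^0(\theta)>0$. Choose $a$ with $\kappa=\operatorname{str}(\theta,a)\ge\kappa_x^0(\theta)/2$. For dyadic $r\in[t/T,tT]$, the intervals $I_r$ of Lemma A.3(b) are disjoint and lie in $U_t(\theta)$. It suffices to find $\Omega(\log T)$ of them with $d_{I_r}\gtrsim\min(d_J,\kappa)$.

First suppose $\theta'$ is regular on $D(a,t/\sqrt T)$. Its residues there vanish. For $t/T\le r\le t/(2\sqrt T)$, Lemma A.3(b) and Cauchy's estimate give
$$d_{I_r}\gtrsim|w^+_{-1}|+\min(r\,w(a+r),|f^+_{-1}|)\ge\kappa .$$

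Otherwise $\theta'$ has a singular point in that disc. Since $\theta'\in G$, both strips are regular on $\operatorname{Ann}(a;2t/\sqrt T,tT^2)$. By chaining, $d_J\lesssim tM(u,t)$ for $u=\Delta f$ or $u=\Delta w$. By log-convexity, $rM(u,r)\ge tM(u,t)$ either for all $r\in[4t/\sqrt T,t]$ or for all $r\in[t,tT]$. For these radii Lemma A.3(b) gives
$$d_{I_r}\gtrsim\min(rM(u,r),\,r\,w(a+r))\gtrsim\min(d_J,\kappa).\qquad∎$$

**Claim C.2.** *Let $\theta\in G$ and $|x-a-t|\le t/16$. If $\kappa=\operatorname{str}(\theta,a)>0$, then $\kappa_x(\theta)\gtrsim\kappa$.*

*Proof.* Let $\theta'\in G$ satisfy $d_J\le\eta\kappa$, for a small constant $\eta$. We must show $\kappa_x^0(\theta')\gtrsim\kappa$.

If $\theta'$ were regular on $D(a,t/8)$, Lemma A.4 with exponent $-1$ would give $\kappa\lesssim d_J$, which is impossible. So it has a singular point there, with real part $a'\in[x-2t,x-t/2]$. Since $\theta'\in G$ and $Z(\theta')$ is symmetric, $\theta'$ is regular on $\operatorname{Ann}(a';t/T^2,tT^2)$.

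Apply Lemma A.3(b) about $a$, with radius $t$ and subinterval $J$. Since $t\,w(a+t)\ge\kappa$, it gives
$$tM(\Delta w,t)+tM(\Delta f,t)\lesssim\eta\kappa.$$
Hence the residues of the two strips differ by $O(\eta\kappa)$.

By Lemma A.2, on $J$ the widths equal $\beta(\,\cdot-a)^\alpha$ and $\beta'(\,\cdot-a')^{\alpha'}$, up to factors $1+O(T^{-2/Q})$. Their relative distance in $L_1(J)$ is $O(\eta)$. There are finitely many possible exponents, and monomials with different exponents are not proportional on $J$. After scaling by $t$, the centers range over a compact set disjoint from $J$. For small $\eta$ and large $T$, it follows that $\alpha=\alpha'$ and $|\beta|\asymp|\beta'|$.

Lemma A.2 now gives $w'(a'+r)\asymp w(a+r)$ throughout $[t/T,tT]$. Therefore $\operatorname{str}(\theta',a')\gtrsim\kappa$. ∎

By Lemma 4.1(c) and Claim C.1,
$$\|\Delta H_{t,T}\|\lesssim d_{U_t(\theta)}+d_{U_t(\theta')}\qquad\text{for }\theta,\theta'\in G(t,T^3).\tag{8}$$
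So $H_{t,T}$ is a feature on $G(t,T^3)$. Extend it to all strips, and put $H_T=\bigoplus_{t\in T^{\mathbb Z}}H_{t,T}$.

For a given pair, both strips lie in $G(t,T^3)$ for all but $O(1)$ values of $t$. The exceptional terms change by $O(d)$ each. By (8) the remaining changes sum to $O(d)$, since the sets $U_t(\theta)$ have bounded overlap. After subtracting its value at one strip, $H_T$ is therefore an $O(1)$-Lipschitz map into $\ell_2$.

Finally, suppose the pair has a tail with parameters $t$ and $a$. Take $x\in(t/8)\mathbb Z$ nearest to $a+t$. By (3), $\|\Delta E_{x,t/8}\|\gtrsim d/\log T$. By Claim C.2, one of the strips has $\kappa_x\gtrsim d/\log T$. Lemma 4.1(c) gives $\|\Delta H_{t,T}\|\gtrsim d$, and rescaling by a constant completes the proof. ∎
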